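# How Many Copies of Each Machine Does an Acyclic Job Shop Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A job shop is *acyclic* if no job visits a machine twice. The shortest non-preemptive schedule of such a shop can exceed both the maximum job length $P$ and the maximum machine load $\Pi$ by an unbounded factor. We ask how many copies of each of the $m$ machines are needed to remove this factor. We show that $\Theta((\log m/\log\log m)^{1/3})$ copies are sufficient, and in the worst case necessary, for a schedule of length $O(P+\Pi)$. The best previous bound that we know of is $O(\log m/\log\log m)$. More generally, for every number $c$ of copies above an absolute constant, we determine up to a constant factor the least $f$ for which length $O(P+f\Pi)$ can be guaranteed. In particular, the threshold for length $O(P+\Pi/c)$ is $c=\Theta(\sqrt{\log m})$. All of the schedules are found in expected polynomial time.

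**Key Words:** job shop scheduling, machine augmentation, approximation algorithms

## 1 Introduction

An instance of *job shop scheduling* has $m$ machines and a set of jobs. Each job is a sequence of operations to be performed in order, and each operation $o$ needs a prescribed machine for an uninterrupted period of length $p(o)$. We consider *acyclic* shops, in which the operations of a job lie on distinct machines. Flow shops are a special case. Let $P$ be the largest total length of a job, and let $\Pi$ be the largest total length of the operations of a machine.

Shmoys, Stein and Wein [14] obtained the first polylogarithmic approximation algorithm for job shops in two steps. Random delays first give a schedule of length $O(P+\Pi)$ that overloads the machines. In the acyclic case, a machine holds $O(\log m/\log\log m)$ operations at once. The schedule is then stretched until the overload disappears. An owner who can buy copies of the machines may skip the second step, and it is natural to ask how many copies she really needs. Our main result answers this question.

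**Theorem 1.1** With $O((\log m/\log\log m)^{1/3})$ copies of each machine, every acyclic job shop has a schedule of length $O(P+\Pi)$, which can be found in expected polynomial time. Conversely, for every $K$ there is an $\epsilon>0$ such that, for all large $m$, some acyclic shop with at most $m$ machines has no schedule of length $K(P+\Pi)$ with at most $\epsilon(\log m/\log\log m)^{1/3}$ copies of each machine.

Formally, a *$c$-schedule* assigns start times so that each operation starts after its predecessor ends and no machine ever has more than $c$ operations in process. Since interval graphs are perfect, this is the same as a schedule on $c$ identical copies of each machine. Its length is at least $\max\{P,\Pi/c\}$. Logarithms are to base 2. Define

$$\kappa(c,m)=\text{the least positive integer }\kappa\text{ such that }\ \kappa\log(2\kappa)\ge \frac{\log m}{c^2}.$$

Theorem 1.1 is one point on the following trade-off.

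**Theorem 1.2** There is a constant $c_0$ and a randomized algorithm that, given an acyclic job shop and $c\ge c_0$, finds in expected polynomial time a $c$-schedule of length $O(P+\kappa(c,m)\,\Pi/c)$.

**Theorem 1.3** For every $K$ there is a $\delta>0$ such that, for all $c\ge1$ and $m\ge2$, some acyclic job shop with at most $m$ machines has no $c$-schedule of length at most $KP+\delta\,\kappa(c,m)\,\Pi/c$.

Thus the trivial bound $\max\{P,\Pi/c\}$ is always accurate to a constant factor exactly when $c=\Omega(\sqrt{\log m})$.

Most earlier work concerns $c=1$. Put $L=\max\{P,\Pi\}$. Leighton, Maggs and Rao [6] proved that acyclic shops with unit operations have schedules of length $O(L)$. For arbitrary lengths, the guarantee of [14] was improved by Goldberg, Paterson, Srinivasan and Sweedyk [4]. Feige and Scheideler [3] showed that acyclic shops have schedules of length $O(L\log L\log\log L)$ and may need $\Omega(L\log L/\log\log L)$. Czumaj and Scheideler [2] gave an algorithmic counterpart, and Mastrolilli and Svensson [9] proved nearly matching hardness results. Recently Ma, Hu, Chen, Lin and Zhang [8] constructed flow shop schedules of length $O(L\log m)$. They also showed that the ratio $\Theta(\log m)$ is optimal for deterministic polynomial-time algorithms unless $\mathcal P=\mathcal{NP}$.

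Extra machines are a standard form of resource augmentation [11]. The closest question that we know of is that of Cole, Maggs and Sitaraman [1], who determined the benefit of virtual channels in wormhole routing. For shops with identical copies of machines, the approach of [14] fixes an assignment of operations to copies and then solves an ordinary job shop, so its ratio does not improve as copies are added. Random delays alone give a constant ratio with $\Omega(\log m)$ copies. Theorem 1.2 needs only $\sqrt{\log m}$, and it gives ratio $O(\log m/\log\log m)$ already for $c=c_0$. We also show that no constant number of copies can do much better against the trivial bounds.

**Theorem 1.4** For every fixed $c$ and all large $m$, some acyclic job shop with at most $m$ machines requires length $\Omega\big((P+\Pi)\log m/(\log\log m)^2\big)$ in every $c$-schedule.

We build on two known ideas. The first is to delay nested blocks of a job at decreasing scales, which originates in [6] and is developed in [2, 3, 8, 12]. We add a way of removing the operations that would meet a crowded machine and running them in specially reserved periods. The second is to construct hard instances from jobs with very different operation lengths [3, 9]. There, a single long operation blocks the faster jobs. This fails once a machine has a second copy, so we use martingale arguments to force many operations onto one machine.

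Our constants are large (we take $c_0=6000$), and we have not tried to reduce them.

## 2 The Basic Algorithm

Let $\omega$ be the number of operations. In this section we prove Theorem 1.2 with $\kappa=\kappa(c,\omega)$ in place of $\kappa(c,m)$. The plan is as follows.

1. Sort the operations into classes by length, and fix tentative start times by random delays at decreasing scales. The Local Lemma limits the overlap within each class.
2. *Divert* every operation that is about to meet many much longer ones, and leave idle time after it in its job. This happens rarely enough that the jobs can afford it.
3. Stretch time by a constant factor, and run the diverted operations of each class in periods reserved for that class.

The cube root arises as follows. When $\kappa\approx c$, there are about $\log\omega/(c\log c)$ classes. Each is given about a $1/c$ share of the time, and about $c$ classes can be served at once. So we need $c^2\gtrsim\log\omega/(c\log c)$.

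### 2.1 Parameters

Let $a\ge10^6$ be a sufficiently large absolute constant, and let $T=a(P+\kappa\Pi/c)$. We assume that $\omega$ exceeds a constant depending on $a$, since otherwise the operations can be run one at a time in time $O(P)$. Round each length up to a positive multiple of $T/\omega^2$. This adds at most $T/\omega$ to $P$ and to $\Pi$. Since $\kappa\le\lceil\log\omega\rceil$, the rounded instance satisfies

$$P\le T,\qquad \Pi\le \frac{2cT}{a\kappa}.$$

We shall find a $c$-schedule of length $O(T)$.

If $c>\log\omega$, the argument of [14] suffices. Start each job at a random multiple of $T/\omega^2$ in $[0,T)$ and run it without pause. A given machine holds $c$ operations at a given time with probability at most $(\Pi/T)^c/c!\le(2e/a)^c\le\omega^{-5}$, and there are at most $2\omega^3$ pairs to check. So assume that $c_0\le c\le\log\omega$, and put

$$b=\lfloor c/9\rfloor,\quad R=\lfloor(2\kappa)^{b/22}\rfloor,\quad \eta=R^{-1/2},\quad H=\Big\lceil\frac{2\log\omega}{\log R}\Big\rceil,\quad D_\ell=\frac{T}{R^{\ell}}\ \ (\ell\in\mathbb Z).$$

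These parameters satisfy

$$\log^{10}\omega\le R\le\omega,\qquad H\le\log\omega,\qquad H=O(b\kappa), \tag{1}$$

where the last constant does not depend on $a$. The lower bound on $R$ is clear if $c\ge\log^{1/4}\omega$. Otherwise it holds because $\kappa\ge\log^{1/3}\omega$ and $b\ge660$. The upper bound on $R$ holds because either $\kappa=1$ or $\kappa\log(2\kappa)\le4(\log\omega)/c^2$. The last bound follows from $\log\omega\le c^2\kappa\log(2\kappa)$.

An operation has *class* $g$ if $D_{g+1}<p(o)\le D_g$, so $0\le g\le H$. Let $\Pi_{M,g}$ be the total length of the class-$g$ operations of machine $M$, and put

$$w_{M,g}=\frac{20\,\Pi_{M,g}}{T}+\frac{10\log\omega}{R},\qquad \bar w=\frac{800\,b}{a\kappa}.$$

Using $b!\ge(b/e)^b$, we obtain

$$\sum_g w_{M,g}\le\bar w,\qquad \frac{20\,\Pi}{T}\le\bar w,\qquad \frac{(165\,\bar w)^b}{b!}\le(2\kappa)^{-b}\le R^{-22}. \tag{2}$$

### 2.2 Delaying and Diverting

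A *level-$\ell$ cell* is an interval $[iD_\ell,(i+1)D_\ell)$ with $i$ an integer. Let $u(o)$ be the total length of the operations that precede $o$ in its job. An *$\ell$-block* consists of the operations of one job that share a value of $\lfloor u(o)/D_{\ell-1}\rfloor$. The blocks of different levels are nested. Each operation starts at the position

$$x_{-2}(o)=x_{-1}(o)=u(o)+\sum_{\ell=0}^H2D_\ell\lfloor u(o)/D_{\ell-1}\rfloor\le2T .$$

For $\ell=0,\dots,H$, *stage* $\ell$ computes new positions $x_\ell$ in four steps.

1. Let $o$ have class $\ell+2$. A *witness* for $o$ is an operation $o'$ on the same machine, of class at most $\ell-4$, with $|x_{\ell-1}(o')-x_{\ell-1}(o)|\le2p(o')$. Divert $o$ if it has at least $b$ witnesses. *Fail* if some $\ell$-block contains more than $\sqrt R/6$ operations diverted in this stage.
2. The *push* of an operation is $6D_{\ell+1}$ times the number of operations that precede it in its $\ell$-block and were diverted in this stage. It is at most $\eta D_\ell$.
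3. Give each $\ell$-block a *delay*, a multiple of $D_{H+2}$ in $[0,D_\ell)$, chosen as described below. Obtain $x_\ell(o)$ by adding to $x_{\ell-1}(o)$ the push of $o$ and the delay of its block.
4. *Fail* unless class $\ell+2$ is smooth.

Here class $g$ is *smooth* if, for each machine $M$ and level-$(g-1)$ cell $I$, the class-$g$ operations of $M$ with $x_{g-2}(o)\in I$ have total length at most $w_{M,g}D_{g-1}$. Classes 0 and 1 are always smooth, as are empty classes.

Summing the pushes and delays gives

$$0\le x_{\ell'}(o)-x_\ell(o)\le(1+2\eta)D_{\ell+1}\qquad(\ell'\ge\ell). \tag{3}$$

In particular, all positions lie in $[0,4T]$. If $o^+$ follows $o$ in its job, then for every $\ell$,

$$x_\ell(o^+)\ge x_\ell(o)+p(o). \tag{4}$$

If moreover $o$ is diverted and has class $g$, then

$$x_H(o^+)\ge x_H(o)+6D_{g-1}. \tag{5}$$

To see this, consider one stage $j$. If $o$ and $o^+$ share a $j$-block, their distance grows by $6D_{j+1}$ when $o$ is diverted in that stage, and is unchanged otherwise. If they do not share one, the stage uses at most $(1+\eta)D_j$ of the gap of $2D_j$ provided for it, which leaves more than $6D_{j+1}$.

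We now explain how the delays are chosen. Fix a machine $M$, a class $g$, and a multiple $t\in[0,5T]$ of $D_{g+1}$. A class-$g$ operation $o$ of $M$ *threatens* $t$ if $x_g(o)\in[t-3p(o),t+p(o)]$. Let $q(o)=5p(o)/D_g$ if $|x_{g-1}(o)-t|\le5D_g$, and let $q(o)=0$ otherwise. Let $Z$ be the sum of $\prod_{o\in U}q(o)$ over all sets $U$ of $b$ class-$g$ operations of $M$. The triple $(M,g,t)$ has two *bad events*:

- in stage $g-1$ (if $g\ge1$), that $Z>R^{-11}$;
- in stage $g$, that at least $b$ operations threaten $t$.

In each stage we draw the delays independently and uniformly. While a bad event of that stage holds, we redraw the delays on which it depends. The analysis uses the following result.

**Theorem 2.1** (Moser and Tardos [10]; Haeupler, Saha and Srinivasan [5, Theorem 2.2]) Consider finitely many bad events determined by independent variables. For any event $E$, let $\Gamma(E)$ be the set of other bad events that share a variable with $E$. Suppose that $0<\xi<1$ and that $\Pr[A]\le\xi(1-\xi)^{|\Gamma(A)|}$ for each bad event $A$. Then the redrawing procedure ends with no bad event holding, and it redraws each at most $\xi/(1-\xi)$ times in expectation. Its output satisfies any event $E$ with probability at most $\Pr[E](1-\xi)^{-|\Gamma(E)|}$.

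**Lemma 2.2** Whenever Step 3 is reached, it avoids all bad events of its stage in expected polynomial time. Conditional on the past, an event that depends on $r$ of the delays has probability at most $(1+1/R)^r$ times its probability under independent uniform delays.

*Proof:* We use induction on the stage. Fix $(M,g,t)$. Call a class-$g$ operation of $M$ *relevant* if $x_{g-2}(o)\in[t-\frac32D_{g-1},\,t+\frac12D_{g-1}]$. By (3), an operation that threatens $t$ has $q(o)>0$, and an operation with $q(o)>0$ is relevant. By smoothness, the relevant operations have total length at most $3\bar wD_{g-1}$, so there are at most $3\bar wR^2\le R^3$ of them. They belong to different jobs, because the shop is acyclic.

Under uniform delays in stage $g-1$, the values $q(o)$ are independent, and each is nonzero with probability at most $11/R$. Hence $\sum_o\mathbf E\,q(o)\le165\bar w$, and $\mathbf EZ\le R^{-22}$ by (2). The first bad event therefore has probability at most $R^{-11}$.

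At the start of stage $g$ we have $Z\le R^{-11}$. This follows by induction if $g\ge1$, and from $\sum_oq(o)\le5\Pi/T$ and (2) if $g=0$. Under uniform delays in stage $g$, the operations threaten $t$ independently, each with probability at most $q(o)$. So the second bad event has probability at most $Z\le R^{-11}$.

Each bad event depends on at most $R^3$ delays. An $\ell$-block contains at most $R^3$ operations of classes $\ell$ and $\ell+1$. Such an operation matters to an event of stage $\ell$ only if $|x_{\ell-1}(o)-t|\le5D_\ell$, which holds for at most $11R^2$ values of $t$. Thus each delay affects at most $R^6$ bad events, and $|\Gamma(A)|\le R^9$.

Theorem 2.1 now applies with $\xi=R^{-10}$, and $(1-\xi)^{-rR^6}\le(1+1/R)^r$. There are polynomially many bad events by (1), and each $Z$ can be evaluated by dynamic programming. ■

The pushes of one job depend on the positions of the other jobs. The next lemma shows that this dependence does little harm.

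**Lemma 2.3** Let $o_1,\dots,o_r$ belong to different jobs, let $0\le\ell\le H$, and let $I_1,\dots,I_r$ be intervals of length at least $D_{\ell+1}$. The probability that the positions $x_\ell$ are computed and that $x_\ell(o_i)\in I_i$ for every $i$ is at most $\prod_i(10|I_i|/T)$.

*Proof:* Discard the indices with $|I_i|\ge T$. For the others, define $n_i\le\ell$ by $D_{n_i+1}\le|I_i|<D_{n_i}$. By (3), the event requires that for each $j\le n_i$ the position $x_j(o_i)$ lie in a fixed interval of length $y_{ij}=|I_i|+(1+2\eta)D_{j+1}$.

Condition on the stages before $j$. They determine the pushes of stage $j$, so the requirement confines one delay to an interval of length $y_{ij}$. A uniform delay falls there with probability at most $(1+1/R)y_{ij}/D_j$. Different indices $i$ concern different delays. Applying Lemma 2.2 in each stage, we bound the probability by

$$\prod_i\ \prod_{j=0}^{n_i}(1+1/R)^2\,\frac{y_{ij}}{D_j}.$$

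We have $y_{ij}\le3|I_i|$ for $j=n_i$, and $y_{ij}\le3D_{j+1}$ for $j=n_i-1$. For smaller $j$ we have $y_{ij}\le(1+3\eta)D_{j+1}$. The inner product telescopes to at most $9(1+3\eta)^H(1+1/R)^{2H+2}|I_i|/T$, which is at most $10|I_i|/T$ by (1). ■

**Lemma 2.4** The probability of failure is at most $1/\omega$.

*Proof:* Consider Step 4 first. Fix $M$, a class $g\ge2$, and a level-$(g-1)$ cell $I$. Let $X$ be the sum of $p(o)/D_g$ over the class-$g$ operations of $M$ with $x_{g-2}(o)\in I$, and let $X=0$ if these positions are never computed. Use $2^y\le1+y$ for $0\le y\le1$, expand the product, and apply Lemma 2.3 to each term. This gives

$$\mathbf E\,2^X\le\prod_o\Big(1+\frac{p(o)}{D_g}\cdot\frac{10D_{g-1}}T\Big)\le2^{20R\,\Pi_{M,g}/T}.$$

Hence $\Pr[X>Rw_{M,g}]\le\omega^{-10}$. Only $O(\omega^3)$ triples $(M,g,I)$ need to be considered.

Now suppose that an $\ell$-block causes failure in Step 1, so that $\ell\ge4$. Its operations have received the same delays so far. Every operation of the block except the last is shorter than $D_{\ell-1}$, so their pushes can have differed only in stages $\ell-3$, $\ell-2$ and $\ell-1$. Their positions $x_{\ell-1}$ therefore differ by at most

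$$2D_{\ell-1}+\eta(D_{\ell-1}+D_{\ell-2}+D_{\ell-3})\le D_{\ell-3}.$$

So they are all within $D_{\ell-3}$ of some multiple $t$ of $D_{\ell-3}$.

Call $o'$ *near* if $|x_{\ell-1}(o')-t|\le3p(o')$. Witnesses are longer than $D_{\ell-3}$, so every witness for an operation of the block is near. By (4), a job has at most 12 near operations with lengths in any range $(p/2,p]$. It thus has at most $30\log\omega$ near operations in all.

The block contains more than $\sqrt R/6$ newly diverted operations, and they lie on distinct machines. Choose a set of $b$ witnesses for each. These sets are disjoint, and each shares a job with at most $30b\log\omega$ of the sets. By (1), we can greedily pick $r=\lceil\log\omega\rceil$ sets whose $rb$ members all belong to different jobs.

The block has at most $R^4$ operations of class $\ell+2$. Sum the bound of Lemma 2.3 over the choices of $r$ of them and of their near witnesses. For a fixed block and a fixed $t$, the probability is at most

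$$\Big(R^4\,\frac{(60\,\Pi/T)^b}{b!}\Big)^r\le R^{-18r}\le\omega^{-18}$$

by (2). There are $O(\omega^4)$ choices of $\ell$, the block, and $t$. ■

We restart after a failure. From now on write $x=x_H$.

**Lemma 2.5** For each machine, every time lies in at most $7b$ of the intervals $[x(o),x(o)+p(o))$ of its undiverted operations.

*Proof:* Fix a time $t'$. By (3), a class-$g$ operation whose interval contains $t'$ threatens the largest multiple of $D_{g+1}$ that is at most $t'$. So each class contributes fewer than $b$ intervals.

Among the undiverted operations whose intervals contain $t'$, let $o$ have the largest class $g$. Suppose that another such operation $o'$ has class at most $g-6$. Then

$$|x_{g-3}(o')-x_{g-3}(o)|\le p(o')+2D_{g-2}\le2p(o'),$$

so $o'$ was a witness for $o$. There are fewer than $b$ of these, and only six other classes remain. ■

### 2.3 Making Room for the Diverted Operations

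**Lemma 2.6** From the positions $x$ one can compute, in polynomial time, a $c$-schedule of length at most $14T$.

*Proof:* Let $s=\lfloor bR/(2\max\{H,b\})\rfloor$ and $\phi=s/R$. Then $H\phi\le b/2$, and $1/\phi=O(\kappa)$ by (1). For $1\le g\le H$, call the first $s$ level-$g$ cells of each level-$(g-1)$ cell *special*. A time is *live* if it lies in fewer than $b$ special cells. By Markov's inequality, at least half of each level-0 cell is live.

Let $\sigma(y)$ be the least $t$ such that the live part of $[0,t)$ has measure $y$. Then

$$\sigma(y)\le2y+2T,\qquad \sigma(y')-\sigma(y)\ge y'-y\quad(y'\ge y).$$

Start each undiverted operation $o$ at time $\sigma(x(o))$. It ends by $\sigma(x(o)+p(o))$. By Lemma 2.5, at most $7b$ such operations are ever in process on one machine.

To place the diverted operations of class $g$, divide the axis of positions into windows of length $3D_{g-1}$, starting at 0. Assign each such operation $o$ to the first window $[y,y')$ with $y\ge x(o)$. Then $y'\le x(o)+6D_{g-1}$.

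The interval $[\sigma(y),\sigma(y'))$ has live measure $3D_{g-1}$. It therefore contains a whole level-$(g-1)$ cell that has a live point. Choose one such cell, and *reserve* its $s$ special level-$g$ cells for the window.

An operation assigned to the window has $x_{g-2}(o)\in(y-5D_{g-1},y]$ by (3). By smoothness, those on machine $M$ have total length at most $6w_{M,g}RD_g$. First Fit packs them into at most $\lceil12w_{M,g}R\rceil$ bins of size $D_g$. Distribute the bins evenly over the reserved cells, so that each cell receives at most $\lceil12w_{M,g}/\phi\rceil$ of them. Within a cell, run the bins in parallel and the contents of each bin in sequence.

The parent of a reserved cell has a live point, so fewer than $b$ special cells strictly contain the reserved cell. Hence any time lies in at most $b$ reserved cells, all of different levels. The number of diverted operations in process on $M$ is therefore at most

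$$b+\frac{12\bar w}{\phi}=b+O(b/a)\le2b,$$

provided that $a$ is large enough. In total a machine holds at most $9b\le c$ operations.

By (4) and (5), each operation $o$ with a successor runs inside $[\sigma(x(o)),\sigma(x(o^+)))$, so the order of each job is respected. Every operation ends by $\sigma(6T)\le14T$. ■

## 3 Reducing the Problem

We next replace $\omega$ by $m$. We adapt the division into big and small jobs from [14]. It rests on a polynomial-time algorithm of Sevast'yanov [13], which finds a 1-schedule of length $\Pi+O(m\mu^3p_{\max})$ when each job has at most $\mu$ operations, each of length at most $p_{\max}$.

**Lemma 3.1** In an acyclic shop, all but at most $c^2m^5$ jobs can be given a $c$-schedule of length $O(P+\Pi/c)$ in polynomial time.

*Proof:* We may assume that there are more than $c$ jobs. Let $T_0=P+\Pi/c$. Call a job *small* if its operations all have length at most $T_0/(cm^4)$. The total length of all operations is at most $mcT_0$, so at most $c^2m^5$ jobs are not small.

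Consider the fractional assignments of the small jobs to $c$ groups in which each group has load at most $\Pi/c$ on each machine. The uniform assignment is one of them. By the usual counting argument (see [7]), a vertex of this polytope splits at most $mc$ jobs. Place the split jobs arbitrarily. Each group then has load at most $2T_0$ on each machine.

Give each group its own copy of every machine, and apply Sevast'yanov's algorithm with $\mu\le m$. ■

*Proof of Theorem 1.2:* The jobs left over by Lemma 3.1 have $\omega\le c^2m^6$ operations. Hence $(\log\omega)/c^2\le1+6(\log m)/c^2$, and so $\kappa(c,\omega)\le7\kappa(c,m)$. Schedule these jobs as in Section 2, and concatenate the two schedules. ■

The theorem extends to shops in which the machine types have different numbers of copies.

**Corollary 3.2** Consider shops with $m$ machines in all, divided into types of at least $c\ge c_0$ identical machines each, in which every job visits each type at most once. Their makespan can be approximated within a factor $O(\kappa(c,m))$ in expected polynomial time. The factor is constant if also $c\ge\sqrt{\log m}$.

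*Proof:* Suppose that type $i$ has $c_i$ machines and load $\Pi_i$. The optimum is at least $\Lambda=\max\{P,\max_i\Pi_i/c_i\}$. Form $\lfloor c_i/c\rfloor$ groups of $c$ machines of type $i$, and assign each operation of that type in turn to a least loaded group. No group receives more than $(2c+1)\Lambda$. Treat each group as one machine with $c$ copies, and apply Theorem 1.2. ■

## 4 Lower Bounds

### 4.1 From Schedules to Random Processes

Let $\mathcal F$ be a family of subsets of $[k]=\{1,\dots,k\}$. The elements of $[k]$ will represent scales of length, and a set will represent a machine used at those scales.

A *process of capacity $c$* on $\mathcal F$ is defined on a finite probability space with a filtration $\mathcal A_0\subseteq\dots\subseteq\mathcal A_k$. It consists of $\mathcal A_{s-1}$-measurable *rates* $r_s\ge0$ and $\mathcal A_s$-measurable nonnegative integers $f_s(S)$, for $s\in S\in\mathcal F$, such that

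$$\mathbf E[f_s(S)\mid\mathcal A_{s-1}]=r_s,\qquad \sum_{s\in S}f_s(S)\le c .$$

The essential point is that $r_s$ does not depend on $S$.

**Lemma 4.1** Suppose that $\mathcal F$ consists of $N$ sets of size $B$, and that every $s\in[k]$ lies in exactly $\nu\ge1$ of them. Let $\gamma$ and $K$ be positive integers, and put $Q=100\nu\gamma kK$. There is an acyclic shop with $NQ^{3k}$ machines and $\Pi\le6BP/\gamma$ that has the following property. If the shop has a $c$-schedule of length at most $KP$, then there is a process of capacity $c$ on $\mathcal F$ such that, for every $s$,

$$r_s\le\frac3\gamma,\qquad \mathbf E\,r_s\ge\frac1{4\gamma K}.$$

*Proof:* Put $P=Q^{3k}$, $E_s=Q^{3(k-s)}$, $p_s=QE_s$ and $y_0=Q^2/\gamma$. Take $P$ *sheets*, and a machine $(z,S)$ for each sheet $z$ and each $S\in\mathcal F$.

A *tour* of scale $s$ on sheet $z$ is a sequence of $\nu$ operations of length $p_s$, one on each machine $(z,S)$ with $s\in S$. For each $s$ create $\nu P/\gamma$ jobs, each consisting of $P/(\nu p_s)$ tours of scale $s$. The sheets of a job's tours form a uniformly random sequence without repetition, chosen independently for each job. The shop is acyclic, and every job has length $P$.

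Fix any $n$ tours and a set $Y$ of sheets. If $h\ge6n|Y|/P$, then the probability that at least $h$ of these tours lie on $Y$ is at most $\binom n{\lceil h\rceil}(|Y|/P)^{\lceil h\rceil}\le2^{-h}$. We deduce that the following two properties hold together with positive probability.

(a) For each $s$, every sheet carries at most $6P/(\gamma p_s)$ tours of scale $s$.

(b) For each $s$, however we select at most $Q^2/\nu$ consecutive tours from each job of scale $s$, every set $Y$ of sheets carries at most $6y_0|Y|+y_0P/(4K)$ selected tours.

Property (a) fails with probability at most $kP2^{-6y_0}<1/2$. In (b), at most $y_0P$ tours are selected. There are at most $k2^P(P^2)^{\nu P}\le2^{8\nu kP\log Q}$ choices of $s$, $Y$ and the selection. Each fails with probability at most $2^{-y_0P/(4K)}=2^{-25\nu kPQ}$, so (b) also fails with probability less than $1/2$. Fix a shop with both properties. By (a), $\Pi\le6BP/\gamma$.

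Now take a $c$-schedule inside $[0,KP)$. For $0\le s\le k$, divide $[0,KP)$ into *$s$-periods* of length $E_s$. For a sheet $z$ and an $(s-1)$-period $I$, let $y(z,I)$ count the tours of scale $s$ on $z$ that are performed entirely within $I$.

The number of tours of scale $s$ is $y_0/K$ times the number of pairs $(z,I)$. Each boundary between $(s-1)$-periods cuts at most one tour of a given job, so the fraction of tours that are cut is at most $K\nu/Q^2\le1/4$. Hence the average of $y(z,I)$ is at least $3y_0/(4K)$.

For each pair, *keep* $\min\{y(z,I),6y_0\}$ of the tours counted. The tours that one job performs within $I$ are consecutive, and there are at most $Q^2/\nu$ of them. Apply (b) with $Y=\{z:y(z,I)>6y_0\}$. It shows that at most $y_0P/(4K)$ tours are discarded in $I$. So on average a pair keeps at least $y_0/(2K)$ tours.

Each operation of a kept tour of scale $s$ covers at least $Q-1$ whole $s$-periods. Let it *mark* exactly $Q/2$ of them. Choose a sheet $z$ and an integer $t\in[0,KP)$ uniformly at random, and let $\mathcal A_s$ be generated by $z$ and the $s$-period containing $t$. Let $f_s(S)$ count the operations of scale $s$ on $(z,S)$ that mark this period. All of them are in process at time $t$, so $\sum_{s\in S}f_s(S)\le c$.

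A kept tour visits every machine $(z,S)$ with $s\in S$, and an $(s-1)$-period consists of $Q^3$ $s$-periods. Therefore, if $I$ is the $(s-1)$-period containing $t$,

$$\mathbf E[f_s(S)\mid\mathcal A_{s-1}]=\frac{\min\{y(z,I),6y_0\}}{2Q^2}.$$

This quantity does not depend on $S$, and it satisfies both bounds required of $r_s$. ■

### 4.2 The Matching Lower Bound

Let $k=Bd$, and divide $[k]$ into consecutive *bands* $G_1,\dots,G_B$ of size $d$. Let $\mathcal F_{B,d}$ consist of the $d^B$ sets that contain one element of each band.

**Lemma 4.2** If a process of capacity $c$ on $\mathcal F_{B,d}$ has $r_s\le1/(2d)$ for all $s$, then $\sum_s\mathbf E\,r_s\le2c$.

*Proof:* For $\theta=(s_{i+1},\dots,s_B)\in G_{i+1}\times\dots\times G_B$, define

$$V_i(\theta)=\max_{s_1\in G_1,\dots,s_i\in G_i}\ \sum_{j\le i}f_{s_j}(\{s_1,\dots,s_B\}).$$

Let $\Phi_i$ be the average of $\mathbf EV_i(\theta)$ over $\theta$. Then $\Phi_0=0$ and $\Phi_B\le c$. It suffices to show that $\Phi_i\ge\Phi_{i-1}+\frac12\sum_{s\in G_i}\mathbf E\,r_s$.

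Fix $i$ and $\theta$. For $s\in G_i$, let $v_s=V_{i-1}(s,\theta)$, and let $S_s$ be the lexicographically first set that attains this maximum. Let $v^*=\max_sv_s$ and $A=\{s\in G_i:v_s=v^*\}$. All of these are $\mathcal A_{(i-1)d}$-measurable. Since the $v_s$ are integers,

$$v^*-\frac1d\sum_{s\in G_i}v_s\ \ge\ \frac{|G_i\setminus A|}{d}\ \ge\ 2\sum_{s\in G_i\setminus A}r_s. \tag{6}$$

Scan the numbers $f_s(S_s)$, $s\in A$, in increasing order of $s$. Let $W$ be the first nonzero one, or 0 if there is none. Then $V_i(\theta)\ge v^*+W$. Put

$$\rho=\mathbf E\sum_{s\in A}r_s=\mathbf E\sum_{s\in A}f_s(S_s)\ \ge\ \Pr[W>0].$$

Whether the scan reaches $s$ is determined by $\mathcal A_{s-1}$. Hence $\mathbf EW$ is the expected sum of $r_s$ over the elements of $A$ that the scan reaches. It misses elements of $A$ only when $W>0$, and their rates total at most $1/2$. Therefore

$$\mathbf EW\ge\rho-\tfrac12\Pr[W>0]\ge\rho/2 .$$

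Together with (6), this gives

$$\mathbf EV_i(\theta)\ge\frac1d\sum_{s\in G_i}\mathbf EV_{i-1}(s,\theta)+\frac12\sum_{s\in G_i}\mathbf E\,r_s .$$

Averaging over $\theta$ completes the proof. ■

*Proof of Theorem 1.3:* We may take $K$ to be a positive integer. Let $B=100Kc$ and $d\ge2$. Apply Lemma 4.1 to $\mathcal F_{B,d}$, with $\gamma=6d$ and with $2K$ in place of $K$. A $c$-schedule of length at most $2KP$ would give a process with $r_s\le1/(2d)$ and

$$\sum_s\mathbf E\,r_s\ge\frac{Bd}{48dK}>2c,$$

contrary to Lemma 4.2. So the shop has no such schedule.

The shop satisfies $\Pi\le100KcP/d$. Since $\log Q=O(B\log d)$, the logarithm of its number of machines is at most $CK^2c^2d\log d$ for an absolute constant $C\ge1$. Write $\kappa=\kappa(c,m)$, and set

$$d=\Big\lfloor\frac{\kappa}{4CK^2}\Big\rfloor,\qquad\delta=\frac1{800CK^2}.$$

Suppose first that $d\ge2$. Then $\kappa\ge2$, and its minimality gives $c^2\kappa\log(2\kappa)\le4\log m$. So the shop has at most $m$ machines. Also $\kappa/d\le8CK^2$, which gives $KP+\delta\kappa\Pi/c\le2KP$, as required.

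If $d<2$, then $\delta\kappa\le1/100$. In this case take one machine and $2Kc$ jobs, each consisting of a single unit operation. They need time $2K>KP+\delta\kappa\Pi/c$. ■

*Proof of Theorem 1.1:* For $c=c_0+\lceil(\log m/\log\log m)^{1/3}\rceil$ we have $(\log m)/c^2=O(c\log c)$. Hence $\kappa(c,m)=O(c)$, and Theorem 1.2 gives length $O(P+\Pi)$.

For the converse, let $c=\lfloor\epsilon(\log m/\log\log m)^{1/3}\rfloor$. For large $m$ we have $\log(2\kappa)\le2\log\log m$, and so $\kappa/c\ge1/(2\epsilon^3)$. Choose $\epsilon$ so that $\delta/(2\epsilon^3)\ge K$, and apply Theorem 1.3. ■

### 4.3 A Fixed Number of Copies

For Theorem 1.4 we need a better dependence on $K$, and can afford a worse dependence on $c$.

**Lemma 4.3** Fix $c$. If a process of capacity $c$ on the family of all $(c+1)$-subsets of $[k]$ has $r_s\le1$ for all $s$, then $\sum_s\mathbf E\,r_s=O(\log k)$.

*Proof:* Assume that $k$ is large, and put $\lambda=c(c+2)\ln k$. Let $\tau_0=0$. Let $\tau_i$ be the first $s$ with $r_{\tau_{i-1}+1}+\dots+r_s\ge\lambda$, or $\infty$ if there is none.

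Let $\mathcal E_i$ be the following event: $\tau_i$ is finite, and every set $V\subseteq(\tau_i,k]$ of $c+1-i$ elements has an *extension*. An extension is a set $U\subseteq[\tau_i]$ of $i$ elements such that $f_u(U\cup V)>0$ for all $u\in U$. The event $\mathcal E_0$ always holds. The event $\mathcal E_{c+1}$ never does, because the capacity is $c$.

Fix $i\ge1$ and a set $V$ of $c+1-i$ elements. When $\mathcal E_{i-1}$ holds, call $s$ a *trial* if $\tau_{i-1}<s\le\tau_i$ and $s$ precedes every element of $V$. For a trial $s$, the set $\{s\}\cup V$ has an extension $U_s$, which we can choose at time $\tau_{i-1}$. The trial *succeeds* if $f_s(U_s\cup\{s\}\cup V)>0$. In that case $U_s\cup\{s\}$ is an extension of $V$.

Since $f_s\le c$, a trial succeeds with probability at least $r_s/c$, conditional on $\mathcal A_{s-1}$. Consider the indicator that no trial has yet succeeded, multiplied by $\exp(\sum r_s/c)$, where the sum is over the trials so far. This is a supermartingale, because $(1-y)e^y\le1$. So the probability that $\mathcal E_{i-1}$ holds, $\tau_i$ is finite, $V\subseteq(\tau_i,k]$, and $V$ has no extension is at most $e^{-\lambda/c}=k^{-c-2}$.

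There are at most $k^{c+1}$ pairs $(i,V)$, so $\Pr[\tau_{c+1}<\infty]\le1/k$. When $\tau_{c+1}=\infty$, the rates total at most $(c+1)(\lambda+1)$. They always total at most $k$. Hence $\sum_s\mathbf E\,r_s\le(c+1)(\lambda+1)+1$. ■

*Proof of Theorem 1.4:* Apply Lemma 4.1 to the family of Lemma 4.3 with $\gamma=6(c+1)$, so that $\Pi\le P$. A $c$-schedule of length at most $KP$ would imply $k/(4\gamma K)=O(\log k)$. So there is none for a suitable $K=\Theta(k/\log k)$. The shop has $2^{O(k\log k)}$ machines, so we may take $k=\Theta(\log m/\log\log m)$. ■

## 5 Conclusions and Open Problems

We have located two thresholds for acyclic job shops. Length $O(P+\Pi)$ can be guaranteed from $\Theta((\log m/\log\log m)^{1/3})$ copies of each machine onward, and length $O(P+\Pi/c)$ from $c=\Theta(\sqrt{\log m})$ onward. Several questions remain.

- Does Theorem 1.2 hold when jobs may revisit machines, with $m$ replaced by the number of operations? Our algorithm relies on acyclicity, in particular in Lemmas 2.2 and 2.4.
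- Can $c_0$ be taken to be 2?
- For fixed $c\ge c_0$, the worst ratio of the optimal length to $P+\Pi$ lies between $\Omega(\log m/(\log\log m)^2)$ and $O(\log m/\log\log m)$. What is its exact order?
- Our hard instances are not flow shops. Are the thresholds the same for flow shops?
- Our lower bounds compare schedules with $P$ and $\Pi$, and are not hardness results. Is there a constant-factor approximation algorithm for shops with $o(\sqrt{\log m})$ machines of each type?
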